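# Steepest descent directions for transport norms in a space of measures

Claude

*Autonomous unpublished manuscript*

The paper describes steepest descent directions for functionals of non-negative measures under $k$ linear constraints. The step is measured in the Kantorovich–Rubinstein norm of a continuous metric or of the discrete metric. The latter gives the total variation norm, for which we sharpen and correct a theorem of Molchanov and Zuyev: it suffices to remove the measure from one set and to change the masses of at most $k+1$ further points. For a continuous metric on a compact space, bounded total mass, and a smooth, locally strongly convex function of Lipschitz moments, the resulting algorithm converges linearly under a growth condition that allows non-unique and non-atomic solutions. With finitely many moments on a compact subset of $\mathbb R^d$, the condition holds after almost every polynomial perturbation of an explicit degree. In an example, monotone descent along total variation directions with one positive atom has no such uniform rate.

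*Keywords:* steepest descent, Kantorovich–Rubinstein norm, total variation, moment constraints, linear convergence, optimal experimental design

## 1. Introduction

An experimental design, a mixing distribution and the intensity of a point process are all non-negative measures. Choosing the best one means minimising a functional $f(\mu)$, usually under several linear constraints. A steepest descent method replaces $\mu$ by $\mu+\eta$, where $\eta$ minimises the derivative of $f$ among admissible increments of a given size. Its usefulness depends on the form of $\eta$ and on the norm that measures the size.

Molchanov and Zuyev (2002, Theorem 4.1) considered the total variation norm and $k$ constraints. They state that the positive part of $\eta$ can be taken to have at most $k$ atoms, and the negative part to be a convex combination of restrictions of $\mu$ to $k+1$ sets. We show that one set is enough, apart from some partially removed atoms. These atoms and those of the positive part number at most $k+1$ *together*. The positive part alone needs at most $\kappa$ atoms, where $\kappa$ is the dimension of the space spanned by the constraint functions and the constants. This bound is attained for every continuous system of constraints on a space without isolated points. Thus the published count of $k$ atoms is right when the total mass is fixed, but fails in general.

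The main theorem covers a whole family of transport norms, of which total variation is one. Passing to a continuous metric changes the speed of the algorithm. For the convex problems defined in Section 3, the error after $n$ steps is always $o(1/n)$, and it decreases geometrically under a growth condition. For finitely many moments on a compact subset of $\mathbb R^d$, that condition holds after almost every polynomial perturbation, with no differentiability in the space variable. By contrast, we give a problem satisfying the condition on which the directions of Molchanov and Zuyev leave a worst-case error of order at least $n^{-2}$ under every monotone step rule.

Extreme points of moment sets were described by Winkler (1988); see Bauch *et al.* (2026) for recent extensions. Linear optimisation over a total variation ball with only the mass fixed is treated by Charalambous *et al.* (2014) and, on finite spaces, by Ramesh *et al.* (2023). For a Wasserstein ball around a measure with $N$ atoms, Gao and Kleywegt (2023) and Yue *et al.* (2022) obtain optimisers with $N+1$ atoms, improving on Owhadi and Scovel (2017). Cristinelli and Iglesias (2026) prove an unbalanced analogue. We use the same kind of extreme point argument, but allow an arbitrary centre, moment constraints and variable mass at once.

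Linear convergence on a continuous space is known for methods that re-optimise all weights after inserting new points (Flinth *et al.* 2021, Pieper and Walter 2021, Bredies *et al.* 2024), and for particle descent from a suitable initial measure (Chizat 2022). Newton steps give faster local rates (Hnatiuk and Walter 2025). These results concern closely related penalised problems and assume a unique, finitely supported, non-degenerate solution. Wachsmuth and Walter (2024) relate such non-degeneracy to quadratic growth in the bounded Lipschitz norm, and show that growth around a single measure forces it to have finite support. We use growth relative to the whole solution set, which needs neither uniqueness nor finite support. The idea of obtaining a linear rate from linear minimisation over small balls appears in Garber and Hazan (2016) for polytopes. Steps over Wasserstein balls were used by Kent *et al.* (2021).

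Section 2 introduces the norms and recalls three classical results. Section 3 defines the problems for which convergence is studied. The steepest directions are described in Section 4. The algorithm is analysed in Sections 5 and 6, and Section 7 returns to the examples.

## 2. Transport norms in the space of measures

Let $X$ be a Polish space and $\mathbb M$ the cone of finite non-negative Borel measures on it. A signed measure has Jordan decomposition $\eta=\eta^+-\eta^-$ and total variation $\|\eta\|=\eta^+(X)+\eta^-(X)$. We write $\mu|_B$ for the restriction of $\mu$ to $B$, and $T_\#\mu$ for its image under a map $T$. The problem is

$$
f(\mu)\to\inf,\qquad \mu\in\mathbb M,\qquad H(\mu)=\int h\,d\mu=A, \tag{2.1}
$$

where $h=(h_1,\dots,h_k)$ is bounded and Borel. At the current measure $\mu$, the derivative of $f$ is assumed to be $Df(\mu)[\eta]=\int g\,d\eta$ with a bounded Borel gradient $g=d_f(\cdot,\mu)$. Put

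$$
\kappa=\dim\operatorname{span}\{1,h_1,\dots,h_k\}\le k+1 .
$$

We say that *the mass is fixed* if $1\in\operatorname{span}\{h_1,\dots,h_k\}$. In that case $\kappa\le k$.

Let $\rho\le2$ be a metric on $X$ that is either continuous on $X\times X$ or *discrete*, meaning that $\rho(x,y)=2$ for $x\neq y$. Its Kantorovich–Rubinstein norm is

$$
\|\eta\|_\rho=\sup\Big\{\int\varphi\,d\eta:\ \varphi\text{ Borel},\ |\varphi|\le1,\ |\varphi(x)-\varphi(y)|\le\rho(x,y)\Big\}.
$$

Always $\|\eta\|_\rho\le\|\eta\|$, with equality for the discrete metric. Let

$$
\Upsilon_\mu=\{\eta:\ \mu+\eta\in\mathbb M,\ H(\eta)=0\},\qquad
\sigma(\varepsilon)=-\inf\Big\{\int g\,d\eta:\ \eta\in\Upsilon_\mu,\ \|\eta\|_\rho\le\varepsilon\Big\}.
$$

A measure $\eta$ attaining the infimum is a *steepest direction of size* $\varepsilon$.

To represent creation and removal of mass, adjoin an isolated point $\partial$ and put $\bar X=X\cup\{\partial\}$. Set $\rho(x,\partial)=1$ for $x\in X$, and $g(\partial)=0$, $h(\partial)=0$. A *plan* is a finite non-negative measure $\pi$ on $\bar X^2\setminus\{(\partial,\partial)\}$ whose first marginal agrees with $\mu$ on $X$. Any mass at $(\partial,\partial)$ in the formulae below is discarded. Denote the second marginal of $\pi$, restricted to $X$, by $\mu+\eta_\pi$. For bounded Borel $\varphi$ with $\varphi(\partial)=0$,

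$$
\int\varphi\,d\eta_\pi=\int(\varphi(y)-\varphi(x))\,\pi(dx,dy). \tag{2.2}
$$

We use the following known results.

**(KR)** Given a bounded lower semicontinuous metric on a Polish space and two finite measures of equal mass, the least transport cost between them is attained. It equals the supremum of the difference of their integrals over measurable 1-Lipschitz functions (Villani 2003, Theorems 1.3 and 1.14).

**(R)** If $N$ real functions are integrable with respect to a non-negative measure on a measurable space, then some non-negative combination of at most $N$ Dirac measures on that space gives them the same integrals (Richter 1957).

**(DWW)** Let $\nu$ be a finite non-atomic measure on a standard Borel space, $P$ a Markov kernel to another such space, and $w$ a bounded Borel function of two variables with values in $\mathbb R^N$. Then there is a Borel map $T$ with $\int w(x,Tx)\,\nu(dx)=\iint w(x,y)P(x,dy)\,\nu(dx)$ (Dvoretzky *et al.* 1951, Feinberg and Piunovskiy 2006).

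If $\nu=\mu+\eta\in\mathbb M$, apply (KR) to $\mu+\nu(X)\delta_\partial$ and $\nu+\mu(X)\delta_\partial$. Together with (2.2) this gives

$$
\|\eta\|_\rho=\min\Big\{\int\rho\,d\pi:\ \eta_\pi=\eta\Big\}. \tag{2.3}
$$

If $\eta(X)=0$, the minimum is attained by a plan on $X\times X$. This follows from (KR) on $X$, since a 1-Lipschitz function has oscillation at most 2. For the discrete metric the minimum is also attained by the *canonical plan*, which leaves $\mu-\eta^-$ in place, sends $\eta^-$ to $\partial$, and brings $\eta^+$ from $\partial$.

## 3. Examples of optimisation problems

Section 4 needs only the setting above. Convergence will be studied for a narrower class. We call (2.1) a *standard problem* if the following hold.

- The space $X$ is compact, $\rho$ is continuous, and $h$ is $\rho$-Lipschitz.
- We have $A\ne0$, and all measures in $\mathbb M_A=\{\mu\in\mathbb M:H(\mu)=A\}$ have mass at most some $a<\infty$.
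- The objective is finite somewhere on $\mathbb M_A$ and has the form
$$
f(\mu)=F(\Phi(\mu))+\int q\,d\mu,\qquad \Phi(\mu)=\int\phi\,d\mu,
$$
where $q$ is continuous and $\phi$ is a $\rho$-Lipschitz map into a Hilbert space $E$.
- The function $F:E\to(-\infty,\infty]$ is convex and lower semicontinuous. The set $\{F<\infty\}$ is open, and there $F$ is $C^2$ with a coercive Hessian at each point.

The gradient $d_f(x,\mu)=\langle\nabla F(\Phi(\mu)),\phi(x)\rangle+q(x)$ is then continuous in $x$. The norm $\|\cdot\|_\rho$ metrises weak convergence on $\mathbb M_A$, so this set is compact. Moreover,

$$
|\Phi(\eta)|+|H(\eta)|\le C\|\eta\|_\rho \tag{3.1}
$$

for a constant $C$. Hence $f$ is lower semicontinuous on $\mathbb M_A$ and attains its minimum $f^*$.

In the examples $X\subset\mathbb R^d$ is compact, $\rho(x,y)=\min(|x-y|,2)$, and $\mu(X)=1$ is among the constraints.

### 3.1. *Optimal experimental design*

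For a column $v(x)$ of Lipschitz regression functions, a D-optimal design minimises $-\log\det M(\mu)$, where $M(\mu)=\int vv^\top d\mu$. Here $\phi=vv^\top$, and $F=-\log\det$ on the positive definite matrices. The problem is standard if the constraints are Lipschitz and some feasible design has non-singular $M(\mu)$.

### 3.2. *Mixtures*

Let $y_1,\dots,y_m$ be observations from a mixture of positive densities $p_x$, with each $p_x(y_i)$ Lipschitz in $x$. Maximum likelihood estimation of the mixing distribution is a standard problem with $\phi(x)=(p_x(y_i))_{i\le m}$ and $F(z)=-\sum_i\log z_i$.

### 3.3. *Two wells*

A simple test case is to minimise

$$
f(\mu)=\int(|x|-1)^2\,\mu(dx)+\Big(\int x\,\mu(dx)\Big)^2 \tag{3.2}
$$

over probability measures on $[-2,2]$. The minimum is zero, attained at $\frac12(\delta_{-1}+\delta_1)$.

## 4. Steepest descent directions

The main theorem says that any admissible direction can be replaced by one of a simple form that is no longer and no less steep. It therefore applies whether or not the infimum is attained.

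**Theorem 4.1.** *Let $\mu\in\mathbb M$ and $\eta_0\in\Upsilon_\mu$.*

(i) *There is $\eta\in\Upsilon_\mu$ with $\|\eta\|_\rho\le\|\eta_0\|_\rho$ and $\int g\,d\eta\le\int g\,d\eta_0$ such that*

$$
\mu+\eta=\Big(T_\#\mu+\sum_{j=1}^{l}p_j(\delta_{y_j}-\delta_{Tx_j})\Big)\Big|_X,\qquad l\le\kappa. \tag{4.1}
$$

*Here $T:\bar X\to\bar X$ is Borel, $T\partial=\partial$, $p_j>0$, $y_j\in\bar X$, and each $x_j$ is $\partial$ or an atom of $\mu$. If $\mu$ is supported by $N$ points, then $\mu+\eta$ is supported by at most $N+\kappa$ points. If $\mu$ is non-atomic and the mass is fixed, one can take $l=0$.*

(ii) *There is $\eta\in\Upsilon_\mu$ with $\|\eta\|\le\|\eta_0\|$ and $\int g\,d\eta\le\int g\,d\eta_0$ such that*

$$
\eta^+=\sum_{i=1}^{l_+}p_i\delta_{y_i},\qquad
\eta^-=\mu|_B+\sum_{j=1}^{l_-}p'_j\delta_{x_j},\qquad
l_+\le\kappa,\quad l_++l_-\le k+1. \tag{4.2}
$$

*Here $B$ is Borel, $p_i>0$, $x_j\notin B$ and $0<p'_j<\mu(\{x_j\})$.*

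(iii) *Whenever a steepest direction of size $\varepsilon$ exists, there is one of the form* (4.1)*. For the total variation norm there is also one of the form* (4.2)*. Steepest directions exist if $X$ is compact and $g,h$ are continuous.*

**Proof:** Put

$$
w(x,y)=(h(y)-h(x),\rho(x,y))\in\mathbb R^{k+1},\qquad c(x,y)=g(y)-g(x).
$$

Let $\pi_0$ be a plan concentrated on a Borel set $\Gamma$. We first construct a plan $\pi$ concentrated on $\Gamma$, with $\int w\,d\pi=\int w\,d\pi_0$ and $\int c\,d\pi\le\int c\,d\pi_0$, of the form

$$
\pi=(\mathrm{id},T)_\#\mu+\sum_{j=1}^lp_j\big(\delta_{(x_j,y_j)}-\delta_{(x_j,Tx_j)}\big), \tag{4.3}
$$

in which the vectors $v_j=w(x_j,y_j)-w(x_j,Tx_j)$ are linearly independent.

Let $X_a$ be the countable set of atoms of $\mu$. Disintegrate $\pi_0$ over $X\setminus X_a$ and apply (DWW) to $(w,c,\mathbf 1_\Gamma)$. This replaces that part of $\pi_0$ by a measure on the graph of a map $T$, concentrated on $\Gamma$ and with the same integrals.

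For each $x\in X_a\cup\{\partial\}$, apply (R) to the functions $(1,w,c)$ on $\Gamma\cap(\{x\}\times\bar X)$. This replaces the part of $\pi_0$ over $x$ by a measure on a finite set $\{x\}\times Y_x\subset\Gamma$, with $\partial\notin Y_\partial$.

Now consider all non-negative arrays $(p_{xy})$, indexed by $x\in X_a\cup\{\partial\}$ and $y\in Y_x$, such that $\sum_yp_{xy}=\mu(\{x\})$ for $x\in X_a$ and $\sum p_{xy}w(x,y)$ has its present value. Since $\rho(\partial,y)=1$, the row indexed by $\partial$ is bounded. The masses of the atoms are summable and $w,c$ are bounded, so $\sum p_{xy}w(x,y)$ and $\sum p_{xy}c(x,y)$ are continuous in the product topology. The arrays therefore form a non-empty compact convex set, and the second sum attains its minimum at an extreme point $p$.

For $x\in X_a$ choose $Tx\in Y_x$ with $p_{x,Tx}>0$, and set $T\partial=\partial$. List the remaining pairs of positive mass as $(x_j,y_j)$, with masses $p_j$. Suppose that there were a finite non-trivial relation $\sum t_jv_j=0$. Then small multiples, of either sign, of the non-zero array

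$$
\sum_j t_j\big(\delta_{(x_j,y_j)}-\delta_{(x_j,Tx_j)}\big)
$$

could be added to $p$ without violating any constraint. This contradicts extremality. The $v_j$ are thus independent, there are at most $k+1$ of them, and (4.3) follows.

If $\pi_0$ attains the minimum in (2.3) for $\eta_0$, then $\eta=\eta_\pi$ belongs to $\Upsilon_\mu$ and satisfies both required inequalities, by (2.2) and (2.3). It remains to choose $\Gamma$ and count.

(i) Suppose that the mass is not fixed, and let $\Gamma$ consist of all pairs other than $(\partial,\partial)$. The $v_j$ lie in $\operatorname{span}h(X)\times\mathbb R$, which has dimension $\kappa$.

If the mass is fixed, then $\eta_0(X)=0$ and we can take $\Gamma=X\times X$. All $x_j$ are now atoms of $\mu$, and $y_j,Tx_j\in X$. The differences $h(y)-h(z)$ with $y,z\in X$ span a space of dimension $\kappa-1$, so again $l\le\kappa$. In both cases the second marginal of (4.3) gives (4.1).

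(ii) Let $\rho$ be discrete, let $X=X_+\cup X_-$ be a Hahn decomposition for $\eta_0$, and let $\pi_0$ be the canonical plan. Take

$$
\Gamma=\{(x,x):x\in X\}\cup(X_-\times\{\partial\})\cup(\{\partial\}\times X_+).
$$

Under $\pi$, mass is created only in $X_+$ and removed only from $X_-$. The created and removed measures are therefore $\eta^+$ and $\eta^-$.

The terms of (4.3) with $x_j=\partial$ give the atoms of $\eta^+$. Their vectors $v_j=(h(y_j),1)$ lie in a space of dimension $\kappa$, so $l_+\le\kappa$. The other terms correspond one-to-one to the atoms of $\mu$ that are split between staying and being removed. Hence $l_++l_-=l\le k+1$. Let $B$ be the set $\{x\in X:Tx=\partial\}$ without the split atoms. This gives (4.2).

(iii) The first two claims follow from (i) and (ii). For compact $X$, the norm $\|\cdot\|_\rho$ is a supremum over continuous test functions, and so is weakly lower semicontinuous. If $h$ is continuous, the competing measures $\mu+\eta$ form a weakly closed set with masses at most $\mu(X)+\varepsilon$. This set is weakly compact, and the integral of a continuous $g$ attains its minimum on it. □

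The bound on $l_+$ is exact for each continuous system of constraints on a space without isolated points.

**Proposition 4.2.** *Suppose that $X$ has no isolated points and $h$ is continuous. Then there are a finitely supported $\mu$, a bounded continuous $g$ and $\varepsilon>0$ for which the steepest direction in total variation is unique and its positive part has exactly $\kappa$ atoms.*

**Proof:** Choose $Y=\{y_1,\dots,y_\kappa\}$ so that the vectors $(h(y_i),1)$ are linearly independent. The $h(y_i)$ then span $\operatorname{span}h(X)$. Hence $b=\sum_ih(y_i)$ lies in the relative interior of the convex cone generated by $h(X)$. The convex cone generated by $h(X\setminus Y)$ has the same closure, and so the same relative interior. Therefore $b=H(\mu)$ for a finitely supported $\mu$ with $\mu(Y)=0$.

Take a continuous $g:X\to[-1,2]$ that equals $-1$ exactly on $Y$ and equals 2 on the support of $\mu$. Put $\varepsilon=\kappa+\mu(X)$. If $\eta\in\Upsilon_\mu$ and $\|\eta\|\le\varepsilon$, then $\eta^-\le\mu$ and

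$$
\int g\,d\eta\ge-\eta^+(X)-2\eta^-(X)\ge-\varepsilon-\mu(X).
$$

Equality holds exactly when $\eta^-=\mu$ and $\eta^+$ is a measure on $Y$ of mass $\kappa$. Then $H(\eta^+)=b$, and independence leaves the single solution $\eta^+=\sum_i\delta_{y_i}$. □

*Example 4.1.* Take $X=[1,3]$, $k=1$, $h(x)=x$, $Y=\{1,2\}$ and $\mu=\delta_3$, with $g$ as above. The only steepest direction of size 3 is $\delta_1+\delta_2-\delta_3$. So the bound of $k$ atoms in Molchanov and Zuyev (2002, Theorem 4.1) can fail when the mass is not fixed. The bound on the norm then acts on $\eta^+$ as one more constraint.

The next result identifies all steepest directions through a convex problem in $k+1$ variables. It adapts the duality for Wasserstein balls (Blanchet and Murthy 2019, Gao and Kleywegt 2023) to moment constraints and variable mass. For $u\in\mathbb R^k$ and $\lambda\ge0$ put

$$
r=g-u\cdot h,\qquad r_\lambda(x)=\inf_{y\in\bar X}\{r(y)+\lambda\rho(x,y)\}.
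$$

**Theorem 4.3.** *Let $\varepsilon>0$, and let $H(\mu)$ be an interior point of $H(\mathbb M)$. Then*

$$
\sigma(\varepsilon)=\min\Big\{\lambda\varepsilon+\int(r-r_\lambda)\,d\mu:\ u\in\mathbb R^k,\ \lambda\ge0,\ r\ge-\lambda\Big\}. \tag{4.4}
$$

*Fix a minimising pair $(u,\lambda)$. Let $\eta\in\Upsilon_\mu$ with $\|\eta\|_\rho\le\varepsilon$, and let $\pi$ attain the minimum in* (2.3)*. Then $\eta$ is steepest if and only if $\lambda(\varepsilon-\|\eta\|_\rho)=0$ and $r(y)+\lambda\rho(x,y)=r_\lambda(x)$ for $\pi$-almost all $(x,y)$.*

**Proof:** Suppose that $r\ge-\lambda$, so that $r_\lambda(\partial)=0$. For discrete $\rho$ we have $r_\lambda=\min(r,\lambda)$ on $X$, attained at $y=x$ or $y=\partial$. For continuous $\rho$ the function $r_\lambda$ is continuous, and for each $\delta>0$ countably many of the open sets $\{x:r(y)+\lambda\rho(x,y)<r_\lambda(x)+\delta\}$ cover $X$. In both cases $r_\lambda$ is Borel, and its defining infimum is attained to within $\delta$ by a Borel map $y=T_\delta x$.

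For $\eta$ and $\pi$ as in the statement, (2.2) gives

$$
\int g\,d\eta+\lambda\varepsilon+\int(r-r_\lambda)\,d\mu
=\int\big[r(y)+\lambda\rho(x,y)-r_\lambda(x)\big]\,d\pi+\lambda(\varepsilon-\|\eta\|_\rho).
$$

Both terms on the right are non-negative. This proves "$\le$" in (4.4), and it proves the characterisation once a pair giving equality is found.

Let $V(b,t)$ be the infimum of $\int g\,d\eta_\pi$ over plans with $H(\eta_\pi)=b$ and $\int\rho\,d\pi\le t$. The function $V$ is convex and non-increasing in $t$. It never equals $-\infty$, since such plans have mass at most $\mu(X)+t$.

Choose finitely many $\nu_i\in\mathbb M$ such that zero is interior to the convex hull of the vectors $H(\nu_i-\mu)$. Small multiples of convex combinations of the $\nu_i-\mu$ show that $V$ is finite near $(0,\varepsilon)$. It therefore has a subgradient $(u,-\lambda)$ there, with $\lambda\ge0$. For every plan this gives

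$$
\int\big[r(y)-r(x)+\lambda\rho(x,y)\big]\,d\pi\ge\lambda\varepsilon-\sigma(\varepsilon).
$$

Adding a large mass at $(\partial,y)$ shows that $r(y)\ge-\lambda$. Taking $\pi=(\mathrm{id},T_\delta)_\#\mu$ and letting $\delta\downarrow0$ gives $\sigma(\varepsilon)\ge\lambda\varepsilon+\int(r-r_\lambda)\,d\mu$. □

In particular, the threshold rule that Molchanov and Zuyev (2002, Corollary 4.2) found for the single mass constraint extends to any number of constraints.

**Corollary 4.4.** *In Theorem 4.3 let $\rho$ be discrete. A measure $\eta\in\Upsilon_\mu$ with $\|\eta\|\le\varepsilon$ is steepest if and only if $\lambda(\varepsilon-\|\eta\|)=0$, the measure $\eta^+$ is concentrated on $\{r=-\lambda\}$, and*

$$
\mu|_{\{r>\lambda\}}\le\eta^-\le\mu|_{\{r\ge\lambda\}}.
$$

**Proof:** Apply Theorem 4.3 to the canonical plan, using $r_\lambda=\min(r,\lambda)$ on $X$ and $r_\lambda(\partial)=0$. □

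## 5. Steepest descent algorithm in a transport norm

From now on the problem is standard in the sense of Section 3. The following procedure controls the step by an Armijo test. The only constant it needs is the mass bound $a$.

**Procedure** `go.transport`

*Data.* A measure $\mu_0\in\mathbb M_A$ with $f(\mu_0)<\infty$.

*Step 0.* Set $n\leftarrow0$ and $\varepsilon_0\leftarrow2a$.

*Step 1.* Find a steepest direction $\eta_n$ of size $\varepsilon_n$ at $\mu_n$ for the norm $\|\cdot\|_\rho$. Set $\sigma_n\leftarrow-Df(\mu_n)[\eta_n]$.

*Step 2.* If $f(\mu_n+\eta_n)\le f(\mu_n)-\sigma_n/2$, accept: $\mu_{n+1}\leftarrow\mu_n+\eta_n$ and $\varepsilon_{n+1}\leftarrow\varepsilon_n$. Otherwise reject: $\mu_{n+1}\leftarrow\mu_n$ and $\varepsilon_{n+1}\leftarrow\varepsilon_n/2$.

*Step 3.* Increase $n$ by one and return to Step 1.

All iterates are feasible. If $\mu_0$ is supported by $N$ points and the directions have the form (4.1), then $\mu_n$ is supported by at most $N+\kappa n$ points.

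The rates below count exact solutions of the linear problem in Step 1, including rejected ones. This problem is harder than one minimisation of the gradient, since evaluating the objective in (4.4) takes a minimisation over $\bar X$ for each atom of $\mu_n$. We make no claim about arithmetic complexity.

The linear rate requires the following condition.

**(G)** There are a minimiser $\mu^*$ with support $S$ and a number $\tau>0$ such that $\operatorname{span}\phi(S)$ is finite-dimensional and

$$
f(\mu)-f^*\ge\tau\int\rho(x,S)^2\,\mu(dx),\qquad \mu\in\mathbb M_A. \tag{5.1}
$$

The dimension requirement is automatic if $E=\mathbb R^m$ or $S$ is finite. By convexity, (5.1) holds if, for some $u\in\mathbb R^k$, the function $s=d_f(\cdot,\mu^*)-u\cdot h$ satisfies

$$
s=0\ \text{ on }S,\qquad s\ge\tau\rho(\cdot,S)^2\ \text{ on }X. \tag{5.2}
$$

Write $\Delta(\mu)=f(\mu)-f^*$, and let $R(\mu)$ be the $\|\cdot\|_\rho$-distance from $\mu$ to the set of minimisers. Fix $\bar\Delta>0$ and put $\mathbb K=\{\mu\in\mathbb M_A:\Delta(\mu)\le\bar\Delta\}$. Both $\mathbb K$ and $\Phi(\mathbb K)$ are compact and convex. The Hessian of $F$ is therefore uniformly coercive on $\Phi(\mathbb K)$ and bounded on a neighbourhood of it.

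**Proposition 5.1.** *For a standard problem satisfying* (G) *there is $\gamma>0$ such that $\Delta(\mu)\ge\gamma R(\mu)^2$ for all $\mu\in\mathbb K$.*

**Proof:** Put $\psi=(\phi,h)$, $\Psi=(\Phi,H)$ and $b=\Psi(\mu^*)$. Let $W$ be the finite-dimensional space $\operatorname{span}\psi(S)$.

We first show that every $\nu\in\mathbb M$ concentrated on $S$ with $\Psi(\nu)=b$ is a minimiser. By orthogonal projection in $L^2(\mu^*)$, write $q=\langle z,\psi\rangle+q_\perp$ on $S$, where $z\in W$ and $\int q_\perp\psi\,d\mu^*=0$. For small $t>0$ the measure $(1-tq_\perp)\mu^*$ is feasible and has objective value $f^*-t\int q_\perp^2\,d\mu^*$. Hence $q_\perp=0$ almost everywhere, and by continuity everywhere on $S$. Thus $f(\nu)=F(\Phi(\mu^*))+\langle z,b\rangle=f^*$.

Now let $\mu\in\mathbb K$ and $\Delta=\Delta(\mu)$. Below, $C$ denotes constants independent of $\mu$. Uniform coercivity and $Df(\mu^*)[\mu-\mu^*]\ge0$ give $|\Psi(\mu)-b|\le C\sqrt\Delta$. Let $\mu'$ be the image of $\mu$ under a Borel nearest-point map onto $S$. By the Cauchy–Schwarz inequality and (5.1),

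$$
\|\mu-\mu'\|_\rho\le\int\rho(x,S)\,\mu(dx)\le\sqrt{a\Delta/\tau}.
$$

By (3.1), the vector $e=\Psi(\mu')-b\in W$ satisfies $|e|\le C\sqrt\Delta$.

The operator $Qv=\int\langle v,\psi\rangle\psi\,d\mu^*$ is invertible on $W$. Indeed, $\langle Qv,v\rangle=0$ forces $\langle v,\psi\rangle=0$ on $S$, and hence $v=0$. Put $\theta=\langle Q^{-1}e,\psi\rangle$ and $t=\max_S|\theta|\le C\sqrt\Delta$, and define

$$
\nu=\frac{\mu'+(t-\theta)\mu^*}{1+t}.
$$

This is a non-negative measure on $S$ with $\Psi(\nu)=(b+e+tb-e)/(1+t)=b$, so it is a minimiser. Since $\|\nu-\mu'\|\le3at$, we obtain $R(\mu)\le\|\mu-\nu\|_\rho\le C\sqrt\Delta$. □

**Theorem 5.2.** *Apply* `go.transport` *to a standard problem, with any choice of steepest directions.*

(i) *For every starting measure, $f(\mu_n)-f^*=o(1/n)$.*

(ii) *If* (G) *holds, there are $C<\infty$ and $\vartheta\in(0,1)$, depending only on the problem and $\bar\Delta$, such that for all $\mu_0\in\mathbb K$ and $n\ge0$,*

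$$
f(\mu_n)-f^*\le C\vartheta^n,\qquad R(\mu_n)^2\le C\vartheta^n .
$$

**Proof:** In (i) choose $\bar\Delta\ge\Delta(\mu_0)$. The objective never increases, so all iterates lie in $\mathbb K$. Write $\Delta_n=\Delta(\mu_n)$ and $R_n=R(\mu_n)$, and note that $R_n\le2a=\varepsilon_0$. It suffices to consider indices with $\Delta_n>0$.

By (3.1) and the bound on the Hessian, there are $\varepsilon_*\in(0,\varepsilon_0]$ and $L$ such that

$$
f(\mu+\eta)\le f(\mu)+Df(\mu)[\eta]+\tfrac L2\|\eta\|_\rho^2
$$

whenever $\mu\in\mathbb K$, $\eta\in\Upsilon_\mu$ and $\|\eta\|_\rho\le\varepsilon_*$. Increase $L$ so that $L\varepsilon_*^2\ge\bar\Delta$.

Compare $\eta_n$ with a step towards a nearest minimiser. Convexity gives

$$
\sigma_n\ge\Delta_n\min(1,\varepsilon_n/R_n). \tag{5.3}
$$

At a rejected step,

$$
\Delta_n\le L\varepsilon_n\max(\varepsilon_n,R_n). \tag{5.4}
$$

For $\varepsilon_n>\varepsilon_*$ this holds by the choice of $L$. For $\varepsilon_n\le\varepsilon_*$, rejection implies $\sigma_n<L\varepsilon_n^2$, and (5.3) applies.

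(ii) Take $\gamma\le L$ from Proposition 5.1. Since $R_n\le\sqrt{\Delta_n/\gamma}$, inequality (5.4) gives $\Delta_n\le L^2\varepsilon_n^2/\gamma$ at every rejected step. Also $\Delta_0\le L\varepsilon_0^2$. By induction,

$$
\Delta_n\le4L^2\varepsilon_n^2/\gamma\qquad\text{for all }n. \tag{5.5}
$$

Consequently $\varepsilon_n/R_n\ge\gamma/(2L)$. By (5.3), an accepted step multiplies $\Delta_n$ by at most $1-\gamma/(4L)$.

If at least half of the first $n$ steps are accepted, then $\Delta_n\le\bar\Delta(1-\gamma/(4L))^{n/2}$. Otherwise $\varepsilon_n^2\le2^{-n}\varepsilon_0^2$, and (5.5) applies. In both cases

$$
\gamma R_n^2\le\Delta_n\le\frac{16a^2L^2}{\gamma}\Big(1-\frac{\gamma}{4L}\Big)^{n/2}.
$$

(i) The same induction, using only $R_n\le\varepsilon_0$, gives $\Delta_n\le2L\varepsilon_0\varepsilon_n$ for all $n$. At an accepted step, (5.3) then yields

$$
\frac1{\Delta_{n+1}}-\frac1{\Delta_n}\ge\frac{\sigma_n}{2\Delta_n^2}\ge\frac12\min\Big(\frac1{\Delta_n},\frac1{2L\varepsilon_0R_n}\Big). \tag{5.6}
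$$

The right-hand side is bounded away from zero. Either (5.6) applies to at least half of the first $n$ steps, or $\Delta_n\le2L\varepsilon_0^22^{-n/2}$. Hence $\Delta_n\to0$, and by compactness and lower semicontinuity $R_n\to0$. The right-hand side of (5.6) therefore tends to infinity, and the same alternative gives $n\Delta_n\to0$. □

## 6. Linear convergence after almost every perturbation

Condition (G) involves the unknown solution, so it is useful to know that it typically holds. For smooth data, results of this kind are familiar in semi-infinite programming (Jongen and Zwier 1985). Here $X$ may be any compact subset of $\mathbb R^d$, the functions $\phi$ and $h$ are only Lipschitz, and $q$ is only continuous.

We use a theorem of Drusvyatskiy and Lewis (2011). Let $G$ be a proper lower semicontinuous convex function on a Euclidean space. Then, for Lebesgue-almost every $p$, each minimiser $z$ of $G+\langle p,\cdot\rangle$ has $-p$ in the relative interior of the subdifferential $\partial G(z)$.

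**Theorem 6.1.** *Consider a standard problem with $X\subset\mathbb R^d$, $\rho(x,y)=\min(|x-y|,2)$ and $E=\mathbb R^m$. For Lebesgue-almost every polynomial $p$ of degree at most $2(m+k+1)$, the functional*

$$
f_p(\mu)=f(\mu)+\int p\,d\mu
$$

*satisfies* (G)*. For these $p$, the procedure* `go.transport` *applied to $f_p$ converges linearly, in the sense of Theorem 5.2*(ii)*, from every feasible measure at which $f$ is finite.*

**Proof:** Each $f_p$ defines a standard problem. Identify $p$ with its vector of coefficients, and let $\Theta(\mu)$ be the vector of the corresponding monomial moments, so that $\int p\,d\mu=\langle p,\Theta(\mu)\rangle$. The function

$$
G(z)=\inf\{f(\mu):\ \mu\in\mathbb M_A,\ \Theta(\mu)=z\}
$$

is proper and convex. It is lower semicontinuous by compactness of $\mathbb M_A$. A feasible $\mu$ minimises $f_p$ if and only if

$$
f(\mu)=G(\Theta(\mu))\quad\text{and}\quad-p\in\partial G(\Theta(\mu)). \tag{6.1}
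$$

Fix $p$ outside the null set given by the theorem of Drusvyatskiy and Lewis. Apply (R) to a minimiser of $f_p$ and the functions $(\phi,h,q+p)$. This gives a minimiser $\mu^*$ whose support $S$ has at most $m+k+1$ points. The set $S$ is non-empty because $A\ne0$. Put $z=\Theta(\mu^*)$ and

$$
\omega(x)=\prod_{y\in S}|x-y|^2 .
$$

This polynomial has degree at most $2(m+k+1)$, is non-negative, and vanishes on $S$. Hence $\mu^*$ also minimises $f_{p+\omega}$, so $-p-\omega\in\partial G(z)$.

Since $-p$ is in the relative interior of $\partial G(z)$, the segment from $-p-\omega$ to $-p$ extends beyond $-p$ within that set. Thus $-p+t\omega\in\partial G(z)$ for some $t>0$. By (6.1), $\mu^*$ minimises $f_{p-t\omega}$, that is,

$$
f_p(\mu)-f_p(\mu^*)\ge t\int\omega\,d\mu,\qquad\mu\in\mathbb M_A .
$$

Choose $\delta>0$ so that distinct points of $S$ are at least $2\delta$ apart. Every point of $S$ other than a nearest one to $x$ is at distance at least $\delta$ from $x$. Therefore $\omega(x)\ge\delta^{2(|S|-1)}\rho(x,S)^2$, which proves (G). □

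The rate depends on $p$, and the theorem makes no assertion about $p=0$. The next section verifies (G) for some problems without any perturbation.

## 7. The examples revisited

### 7.1. *Optimal design*

**Corollary 7.1.** *Consider D-optimal design for polynomial regression of degree $\ell\ge1$ on $[0,1]$. Let the constraint functions $1=h_1,\dots,h_k$ be linearly independent polynomials of degree less than $2\ell$, and let some feasible design have a non-singular information matrix. Then* (G) *holds, and* `go.transport` *converges linearly.*

**Proof:** The support $S$ of an optimal design $\mu^*$ has at least $\ell+1$ points. A non-zero polynomial that is non-negative on $[0,1]$ has even multiplicity at each interior zero. If it vanishes on $S$, it therefore has at least $2(\ell-1)+2=2\ell$ zeros counted with multiplicity.

If $A$ were a boundary point of the cone $H(\mathbb M)$, there would be $u\ne0$ with $u\cdot h\ge0$ and $u\cdot A=0$. The polynomial $u\cdot h$ would vanish on $S$, contradicting the count. So Theorem 4.3 applies at $\mu^*$. The zero measure is a steepest direction there. This gives $\lambda=0$ and a vector $u$ for which $s=d_f(\cdot,\mu^*)-u\cdot h$ is non-negative and vanishes on $S$.

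With $v(x)=(1,x,\dots,x^\ell)^\top$, the gradient $-v(x)^\top M(\mu^*)^{-1}v(x)$ has degree exactly $2\ell$, and so does $s$. The count of zeros is thus exact. Hence $s$ has no zeros outside $S$, and each of its zeros is at most double. This gives (5.2). □

The corollary covers both design problems of Molchanov and Zuyev (2002, Section 7.1), with and without the fixed barycentre, on the interval itself rather than on a grid.

For an example with many solutions, take $v(x)=(1,x_1,\dots,x_d)^\top$ on the unit ball of $\mathbb R^d$, $d\ge2$, with only the mass fixed. Let $\mu^*$ be uniform on the unit sphere $S$. Then $d_f(x,\mu^*)=-1-d|x|^2$, and $s(x)=d(1-|x|^2)$ satisfies (5.2). So $\mu^*$ is optimal and convergence is linear. Here $\mu^*$ is non-atomic, and the uniform measure on the vertices of any inscribed regular cross-polytope is also optimal.

### 7.2. *Two wells*

The functional (3.2) satisfies (G) with $S=\{-1,1\}$ and $\tau=1$. By Theorem 5.2, `go.transport` achieves $f(\mu_n)\le C\vartheta^n$ uniformly over starting measures with $f(\mu_0)\le1$.

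We compare this with the total variation directions of Molchanov and Zuyev (2002, Theorem 4.1), whose positive part here is a single atom. The slow behaviour below is a form of the zigzagging known for conditional gradient methods (Canon and Cullum 1968).

**Proposition 7.2.** *For the functional* (3.2) *and each $n\ge1$ there is a probability measure $\mu_0$ with $f(\mu_0)\le1$ and the following property. Let $\mu_{j+1}=\mu_j+\eta_j$ for $j<n$, where $\eta_j$ is a steepest direction in total variation, of any size, with $\eta_j^+$ concentrated at one point. If $f(\mu_j)\le f(\mu_0)$ for all $j\le n$, then*

$$
f(\mu_n)\ge\frac1{800n^2}.
$$

**Proof:** Put $t=1/(20n)$, and let $\mu_0$ be uniform on $\{1+t\le|x|\le1+2t\}$, with density $1/(2t)$. Then $f(\mu_j)\le f(\mu_0)\le4t^2$. Hence $m_j=\int x\,d\mu_j$ satisfies $|m_j|\le2t$, and $\int\big||x|-1\big|\,d\mu_j\le2t$. It follows that $b_j=\int\operatorname{sign}x\,d\mu_j$ satisfies $|b_j|\le4t$.

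Let $a_j=1+2t-10jt^2$ and $I_j=\{1+t\le|x|\le a_j\}$. We prove by induction that $\mu_j\ge\mu_0|_{I_j}$. Assume this for some $j<n$. We may suppose that $\eta_j\neq0$.

The gradient is $g(x)=(|x|-1)^2+2m_jx$. By Corollary 4.4, the atom of $\eta_j^+$ lies at a global minimiser $z$ of $g$. We have $z\ne0$ because $g(0)>g(1)$. By symmetry assume that $z<0$. Then $g(z)\le g(-z)$ gives $m_j\ge0$. Since $\eta_j^+$ and $\eta_j^-$ have equal mass,

$$
2\eta_j^-((0,2])\le\int(1+\operatorname{sign}x)\,d\eta_j^-=b_j-b_{j+1}\le8t. \tag{7.1}
$$

As $m_j\ge0$, we have $g\le g(a_{j+1})$ on $I_{j+1}$ and $g>g(a_{j+1})$ on $(a_{j+1},a_j]$. If $\eta_j^-$ charged $I_{j+1}$, Corollary 4.4 would force $\eta_j^-=\mu_j$ on $(a_{j+1},a_j]$. This interval has $\mu_j$-mass at least $10t^2/(2t)=5t$, contradicting (7.1). So $\eta_j^-(I_{j+1})=0$, which completes the induction.

Finally, $\mu_0(I_n)=1/2$ and $(|x|-1)^2\ge t^2$ on $I_n$. Thus $f(\mu_n)\ge t^2/2=1/(800n^2)$. □

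This is a worst-case bound, since $\mu_0$ depends on $n$. It covers exact line search, the Armijo rule and every other monotone choice of steps. It does not cover directions that split $\eta^+$ between several minimisers of the gradient, which in this example is possible only when $m_j=0$.

## References

Bauch G., Nendel M., and Sgarabottolo A. 2026. Extreme points of sets of probability measures and φ-divergences. arXiv:2608.13358.

Blanchet J. and Murthy K. 2019. Quantifying distributional model risk via optimal transport. Math. Oper. Res. 44: 565–600.

Bredies K., Carioni M., Fanzon S., and Walter D. 2024. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. Math. Program. 205: 135–202.

Canon M.D. and Cullum C.D. 1968. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. SIAM J. Control 6: 509–516.

Charalambous C.D., Tzortzis I., Loyka S., and Charalambous T. 2014. Extremum problems with total variation distance and their applications. IEEE Trans. Automat. Control 59: 2353–2368.

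Chizat L. 2022. Sparse optimization on measures with over-parameterized gradient descent. Math. Program. 194: 487–532.

Cristinelli G. and Iglesias J.A. 2026. Towards sparse optimization over convex loops: Equivalence of Square Root Velocity distance and Wasserstein–Fisher–Rao. arXiv:2603.22009.

Drusvyatskiy D. and Lewis A.S. 2011. Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139: 2519–2527.

Dvoretzky A., Wald A., and Wolfowitz J. 1951. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist. 22: 1–21.

Feinberg E.A. and Piunovskiy A.B. 2006. On the Dvoretzky–Wald–Wolfowitz theorem on nonrandomized statistical decisions. Theory Probab. Appl. 50: 463–466.

Flinth A., de Gournay F., and Weiss P. 2021. On the linear convergence rates of exchange and continuous methods for total variation minimization. Math. Program. 190: 221–257.

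Gao R. and Kleywegt A. 2023. Distributionally robust stochastic optimization with Wasserstein distance. Math. Oper. Res. 48: 603–655.

Garber D. and Hazan E. 2016. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim. 26: 1493–1528.

Hnatiuk A. and Walter D. 2025. Lazifying point insertion algorithms in spaces of measures. arXiv preprint.

Jongen H.Th. and Zwier G. 1985. On regular semi-infinite optimization. In: Anderson E.J. and Philpott A.B. (Eds.), Infinite Programming. Springer, Berlin, pp. 53–64.

Kent C., Li J., Blanchet J., and Glynn P. 2021. Modified Frank Wolfe in probability space. Adv. Neural Inf. Process. Syst. 34.

Molchanov I. and Zuyev S. 2002. Steepest descent algorithms in a space of measures. Statist. Comput. 12: 115–123.

Owhadi H. and Scovel C. 2017. Extreme points of a ball about a measure with finite support. Commun. Math. Sci. 15: 77–96.

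Pieper K. and Walter D. 2021. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. ESAIM Control Optim. Calc. Var. 27: 38.

Ramesh A.V., Mishkin A., Schmidt M., Zhou Y., Lavington J.W., and She J. 2023. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

Richter H. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Bl. Deutsch. Ges. Versicherungsmath. 3: 147–162.

Villani C. 2003. Topics in Optimal Transportation. American Mathematical Society, Providence.

Wachsmuth G. and Walter D. 2024. No-gap second-order conditions for minimization problems in spaces of measures. arXiv:2403.12001.

Winkler G. 1988. Extreme points of moment sets. Math. Oper. Res. 13: 581–587.

Yue M.-C., Kuhn D., and Wiesemann W. 2022. On linear optimization over Wasserstein balls. Math. Program. 195: 1107–1122.
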